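\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{idea}[theorem]{Idea}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title[Heat flow, bands of roots, and critical chaos]{The local limit of the heat-evolved GUE characteristic polynomial: bands of roots and critical multiplicative chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hall and Ho predicted that the forward heat flow spreads the roots of the characteristic polynomial of a GUE matrix uniformly over an ellipse. In their simulations, the roots form vertical bands. We find the limit of these roots at the scale $N^{-1/2}$, near any interior point of the ellipse. The limit is the zero set of a conditionally Gaussian entire function, whose spectral measure is a one-dimensional critical Gaussian multiplicative chaos times a Gaussian weight.

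The chaos accounts for the bands. Off the real axis, the limiting roots, averaged in the vertical direction, have a random nonconstant density from which the chaos can be recovered. The same chaos appears at every height on a vertical chord of the ellipse, so local statistics remain dependent at macroscopic distances. Distinct chords give independent limits.

The same limit holds in the bulk for a GUE matrix plus a bounded deterministic Hermitian matrix with a limiting spectral distribution, and for complex Hermitian Wigner matrices whose entries have a smooth density satisfying standard growth conditions.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

\subsection{Heat flow on the characteristic polynomial}

Let $H^N$ be an $N\times N$ Hermitian random matrix and let $p^N(z)=\det(zI-H^N)$. We study the roots of the polynomial
\[
q^N_\tau(z)=\exp\left\{\frac{\tau}{2N}\frac{d^2}{dz^2}\right\}p^N(z).
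\]
The exponential series has only finitely many nonzero terms. When $\re\tau>0$, we also have
\begin{equation}\label{kernel}
q^N_\tau(z)=\sqrt{\frac{N}{2\pi\tau}}\int_\R e^{-N(z-x)^2/(2\tau)}p^N(x)\,dx .
\end{equation}

Suppose that $H^N$ is a GUE matrix, with entries of variance $1/N$, and that $\tau=t\in(0,2)$. The heat flow conjecture of Hall and Ho \cite[Example 2.6]{HH} predicts that the roots of $q^N_t$ fill the ellipse with semi-axes $2-t$ and $t$ uniformly. At $t=1$ this is the circular law. In fact, \cite[Theorem 2.7]{HH} shows that $\E|q_1^N(z)|^2$ is exactly the same as for the characteristic polynomial of a Ginibre matrix. Nevertheless, the roots look quite unlike Ginibre eigenvalues: Hall and Ho observe that they gather into vertical bands \cite[Figure 5]{HH}.

In this paper we determine the point process formed by the roots at the scale of their spacing, and we show that the bands persist in the large-$N$ limit. The answer can be summarized as follows.

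\begin{idea}
In a window of width $N^{-1/2}$, and at frequencies below $\pi$ times the number of eigenvalues per unit length, the normalized characteristic polynomial is a white noise with a random intensity. The intensity is a critical Gaussian multiplicative chaos. The heat flow is a windowed Fourier transform, in which $\re z$ selects the position and $\im z$ selects the frequency. Since the intensity depends on position but not on frequency, the roots form vertical bands.
\end{idea}

\subsection{Connections to earlier work}

Most work on the heat flow concerns the global distribution of the roots. Hall, Ho, Jalowy, and Kabluchko \cite{HHJK2} treat polynomials with independent coefficients, H\"ofert, Jalowy, and Kabluchko \cite{HJK} treat powers of a fixed polynomial, and Jalowy \cite{Ja} treats polynomials with independent roots. Hall and Vu \cite{HV} prove the conjecture of \cite{HH} for initial distributions with a Lipschitz Cauchy transform. Assiotis \cite{As} proves the random matrix conjecture for flows between nondegenerate elliptic models and for certain flows that end on a line. Our flow starts on a line, and our results are local. They do not use any case of the conjecture.

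At the local scale, \cite{HHJK1} studies the heat flow of the planar Gaussian analytic function (GAF). Our limit would be the planar GAF, up to a dilation and a zero-free factor, if the chaos were replaced by Lebesgue measure.

Meanwhile, powers of the modulus of a characteristic polynomial are known to produce multiplicative chaos. See, among many other works, those of Webb \cite{We} for unitary matrices, Berestycki, Webb, and Wong \cite{BWW} for the GUE, and Cipolloni and Landon \cite{CL} and Cai, Fang, and Guo \cite{CFG} for non-Hermitian matrices, the last at the critical exponent. The Gaussian field relevant to us was found in the mesoscopic GUE by Fyodorov, Khoruzhenko, and Simm \cite{FKS}.

The closest precedents for our Theorem \ref{noise.thm} are the limit theorems for Fourier coefficients of the holomorphic multiplicative chaos, with their consequences for secular coefficients of circular ensembles. They are due to Najnudel, Paquette, and Simm \cite{NPS}, to the same authors with Vu \cite{NPSV}, and, in the critical case, to Atherfold and Najnudel \cite{AN}. In those works, too, the limit is a Gaussian whose variance is given by a chaos measure.

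\subsection{The main results}

\begin{definition}\label{models.def}
We consider two models, each of which includes the GUE.
\begin{itemize}
\item[(D)] The \textbf{deformed GUE}. Here $H^N$ is the sum of a GUE matrix and a deterministic Hermitian matrix $X_0^N$. We assume that $\sup_N\|X_0^N\|<\infty$ and that the empirical eigenvalue distribution $\mu_N$ of $X_0^N$ converges weakly to a measure $\mu$.
\item[(W)] The \textbf{smooth Wigner model}. Here $\sqrt N H_{jj}$, $\sqrt{2N}\re H_{jk}$, and $\sqrt{2N}\im H_{jk}$ $(j<k)$ are independent, with mean $0$, variance $1$, and a fixed smooth density $\varphi>0$. We assume that, for some positive constants,
\[
\varphi(x)\le Ce^{-|x|^c},\qquad |\varphi^{(j)}(x)|\le C_j(1+|x|)^{C_j}\varphi(x),\quad j\geq1 .
\]
In this case we set $\mu_N=\mu=\delta_0$.
\end{itemize}
\end{definition}

Let $\mathsf{sc}_s$ be the semicircular law of variance $s$, and let $\rho$ be the continuous density of the free convolution $\mu\boxplus\mathsf{sc}_1$. Put
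\[
U_N(x)=\int\log|x-\lambda|\,d(\mu_N\boxplus\mathsf{sc}_1)(\lambda),
\]
and define $U$ in the same way from $\mu$. We fix a point $E$ with $\rho(E)>0$. We will see that $U$, and $U_N$ for large $N$, are analytic near $E$, and that $U''(E)\le1/2$. For $|\tau-1|<1$ and real $\xi$ with $|\xi|<\pi\rho(E)$, define
\begin{equation}\label{lines}
z^N_\xi(\tau)=E-\tau\,(U_N'(E)-i\xi),\qquad a(\tau)=\frac1\tau-U''(E).
\end{equation}
The condition on $\tau$ says that $\re(1/\tau)>1/2$, so that $\re a(\tau)>0$.

For the GUE, we have
\[
z^N_\xi(t)=\left(1-\frac t2\right)E+it\xi,\qquad \frac{E^2}{4}+\xi^2<1 .
\]
These points cover the interior of the ellipse. The value of $E$ selects a vertical chord and $\xi$ selects a height on it. As $t$ varies, the points move along the lines proposed in \cite[Section 2.2]{HH}.

We now describe the limit. For $0<\varepsilon<R$, let $Y_{\varepsilon,R}$ be the smooth centered Gaussian process on $\R$ with covariance
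\begin{equation}\label{Ycov}
\E\, Y_{\varepsilon,R}(u)Y_{\varepsilon,R}(u')=\int_\varepsilon^R\frac{r\,dr}{(u-u')^2+r^2}=\frac12\log\frac{(u-u')^2+R^2}{(u-u')^2+\varepsilon^2}.
\end{equation}
We take these processes to be additive in the interval $(\varepsilon,R)$ and independent for disjoint intervals. As $R\to\infty$, the process $Y_{1,R}-Y_{1,R}(0)$ converges to a smooth process $Y_\infty$ with $\E(Y_\infty(u)-Y_\infty(u'))^2=\log(1+(u-u')^2)$. As $\varepsilon\to0$, the measure
\[
M^0_\varepsilon(du)=\varepsilon\sqrt{\log(1/\varepsilon)}\;e^{\sqrt2\,Y_{\varepsilon,1}(u)}\,du
\]
converges in distribution to a critical Gaussian multiplicative chaos $M^0$. (See Section \ref{chaos.sec}.)

\begin{definition}
Take $M^0$ and $Y_\infty$ independent, and set
\[
\widetilde M=e^{\sqrt2\,Y_\infty}M^0,\qquad M=\widetilde M/\widetilde M([0,1]).
\]
Given $M$, let $W_0$ be a real white noise and let $W_\xi$, $\xi>0$, be complex white noises, all independent and with intensity $M$. Put $W_{-\xi}=\overline{W_\xi}$. Thus the variables $W_\xi(f)=\int f\,dW_\xi$ are conditionally centered Gaussians with
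\begin{equation}\label{Wcov}
\E\{W_\xi(f)W_{\xi'}(\tilde f)\,|\,M\}=1_{\xi+\xi'=0}\int f\tilde f\,dM .
\end{equation}
Finally, define the random holomorphic functions
\[
F_\xi(a,\zeta)=\int_\R e^{\zeta u-au^2/2}\,W_\xi(du),\qquad \re a>0,\quad\zeta\in\C .
\]
\end{definition}

\begin{theorem}[Local limit of the heat flow]\label{main.thm}
Consider model (D) or model (W). Fix $E$ with $\rho(E)>0$ and finitely many real $\xi$ with $|\xi|<\pi\rho(E)$.
\begin{enumerate}
\item There are random constants $C_N>0$ such that, with $z=z^N_\xi(\tau)+\tau\zeta/\sqrt N$,
\[
C_N\sqrt\tau\,e^{N(z-E)^2/(2\tau)}\,q^N_\tau(z)\longrightarrow F_\xi(a(\tau),\zeta).
\]
The convergence is in distribution, jointly in $\xi$, for the topology of locally uniform convergence on $\{|\tau-1|<1\}\times\C$.
\item For each such $\tau$, the point processes
\[
\left\{\frac{\sqrt N}{\tau}\,(z-z_\xi^N(\tau))\;:\;q^N_\tau(z)=0\right\}
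\]
converge jointly in distribution to the zero sets of $F_\xi(a(\tau),\cdot)$.
\item These limits also hold jointly for finitely many values of $E$, and distinct values of $E$ give independent limits.
\end{enumerate}
\end{theorem}

The limit depends on the model only through the number $a(\tau)$, which is positive when $\tau$ is real. The next result describes the bands.

\begin{theorem}[Bands]\label{bands.thm}
Fix $a>0$ and $\xi\ne0$, let $\mathcal Z_\xi$ be the zero set of $F_\xi(a,\cdot)$, and put
\[
\varrho(x)=\frac1{4\pi}\frac{d^2}{dx^2}\log\int_\R e^{2xu-au^2}M(du).
\]
The following hold almost surely.
\begin{enumerate}
\item For every bounded interval $I$,
\[
\lim_{R\to\infty}\frac{\#\{\zeta\in\mathcal Z_\xi:\re\zeta\in I,\ |\im\zeta|\le R\}}{2R}=\int_I\varrho(x)\,dx .
\]
\item The function $\varrho$ is not constant.
\item The measure $M$ can be recovered from $\varrho$, and hence from $\mathcal Z_\xi$.
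\end{enumerate}
\end{theorem}

For the Ginibre process and for the zeros of the planar GAF, the corresponding density is constant. The law of $\mathcal Z_\xi$ is therefore singular with respect to both. Furthermore, $\varrho$ does not depend on $\xi$. Two windows at different heights on one chord see \textit{the same bands}, although the distance between them is of order $\sqrt N$ root spacings.

\begin{remark}
The case $\xi=0$, with $\tau$ real, describes the real roots of $q^N_\tau$. Given $M$, the function $F_0(a,\cdot)$ is a smooth real Gaussian process on $\R$ with positive variance. Its real zeros are therefore almost surely simple, and the Kac--Rice formula gives them the positive intensity $\sqrt{\varrho(x)/\pi}$. By Point 1 of Theorem \ref{main.thm}, the rescaled real roots converge to these zeros. So the real roots have spacing of order $N^{-1/2}$.
\end{remark}

The source of Theorem \ref{main.thm} is a limit theorem for $p^N$ itself.

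\begin{theorem}[White noise limit]\label{noise.thm}
In the setting of Theorem \ref{main.thm}, let
\[
\psi_N(u)=c_N\,p^N(E+u/\sqrt N)\,e^{-NU_N(E+u/\sqrt N)},
\]
where the random constant $c_N>0$ is chosen so that $\int_0^1\psi_N^2\,du=1$. Then $\psi_N^2\,du\to M$ in the vague topology and
\[
\rho(E)^{1/2}N^{1/4}\int_\R f(u)e^{i\sqrt N\xi u}\psi_N(u)\,du\longrightarrow W_\xi(f).
\]
These limits hold jointly in distribution, for finitely many $\xi$ and $f\in C^1_c(\R)$.
\end{theorem}

We make no claim about the boundary of the ellipse, about real symmetric matrices, or about Wigner matrices without a smooth density.

\subsection{Outline of the argument}

The critical chaos has infinite mean, so the method of moments cannot be applied directly. We instead write $H^N$ as the value at time $1$ of a matrix Brownian motion and condition on a time $1-T$, where $T$ is only slightly larger than $1/N$.
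\begin{itemize}
\item At time $1-T$, and at distance of order $T$ from the real axis, the logarithm of the characteristic polynomial is uniformly close to a Gaussian field (Section \ref{dyn.sec}). This produces $M$.
\item Over the remaining time, all moments of the characteristic polynomial are given by an exact heat flow identity (Section \ref{mom.sec}). It shows that moments factor over well-separated pairs of points, at the cost of powers of $NT$.
\item Almost all of the chaos is carried by boxes whose mass is smaller than every negative power of $NT$ (Section \ref{chaos.sec}). After we discard the other boxes, only pairings contribute to the conditional moments, and we obtain Wick's formula.
\end{itemize}

\section{A multiplicative chaos perspective\label{chaos.sec}}

\subsection{The measure $M$}

We use two known facts.
\begin{itemize}
\item[(C1)] As $\varepsilon\to0$, the measure $M_\varepsilon^0$ converges vaguely in distribution to a stationary random measure $M^0$. Almost surely, $M^0$ has no atoms and charges every open interval.
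\item[(C2)] We have $\sup_{\varepsilon\le1/e}\E\{M^0_\varepsilon([0,1])^{1/2}\}<\infty$.
\end{itemize}
For $\star$-scale invariant fields, these are due to Duplantier, Rhodes, Sheffield, and Vargas \cite{DRSV1,DRSV2}. Fact (C1) holds for convolution approximations of any field with covariance $-\log|u-u'|$ plus a smooth function; see \cite{JSW} and \cite[Theorem 2.5]{Po}. By \cite[Theorem 1.1]{JS}, it then holds for any approximation whose covariances differ from those by a bounded amount that tends to zero away from the diagonal. This covers (\ref{Ycov}). Fact (C2) is stable under bounded changes of the covariance, by Kahane's inequality \cite[Theorem 2.2]{Po}.

\begin{lemma}\label{chaos.lem}
Let $M_{\varepsilon,R}=\exp\{\sqrt2(Y_{1,R}-Y_{1,R}(0))\}M^0_\varepsilon$ and $n=\log(1/\varepsilon)$. Let $\varepsilon\to0$ and $R\to\infty$.
\begin{enumerate}
\item The finite measures $e^{-|u|/2}M_{\varepsilon,R}$ converge weakly, in distribution, to the finite measure $e^{-|u|/2}\widetilde M$.
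\item The mass they give to $\{u:Y_{\varepsilon,1}(u)>\sqrt2\,n-n^{1/3}\}$ tends to zero in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Vague convergence follows from (C1) and independence. The variance of $Y_{1,R}(j)-Y_{1,R}(0)$ is at most $\log(1+j^2)$, and that of $Y_{1,R}'(u)$ is at most $1$. Thus, (C2) gives
\begin{equation}\label{growth}
\E\{M_{\varepsilon,R}([j,j+1])^{1/2}\}\le C(1+|j|)^C,
\end{equation}
and the same bound holds for $\widetilde M$. By subadditivity of the square root, the weighted mass of $\{|u|>K\}$ tends to zero in probability as $K\to\infty$, uniformly in $\varepsilon$ and $R$. This proves Point 1. It also reduces Point 2 to the same claim for $M^0_\varepsilon$ on a bounded interval $I$.

We use a standard barrier argument. Write $Y_t=Y_{e^{-t},1}$, which for fixed $u$ is a standard Brownian motion in $t$. The derivative $Y_t'(u)$ has variance less than $e^{2t}$. For $t\ge1$, Rice's formula for the expected number of upcrossings gives
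\[
\mathbb P\Big\{\sup_IY_t>\sqrt2\,t+\log n\Big\}\le Ce^{t}e^{-(\sqrt2t+\log n)^2/(2t)}\le Cn^{-\sqrt2}.
\]
Hence, with probability tending to one, $Y_t-\sqrt2\,t\le\log n$ on $I$ for $t=n$ and for all positive integers $t\le n/2$.

Weighting the probability measure by $e^{\sqrt2Y_n(u)-n}$ turns $Y_t(u)-\sqrt2\,t$ into a Brownian motion $B_t$. The points of $I$ that obey the barrier and belong to the set in Point 2 therefore have expected mass
\[
|I|\sqrt n\;\mathbb P\{B_j\le\log n\text{ for integers }j\le n/2,\ -n^{1/3}<B_n\le\log n\}.
\]
The first condition has probability $O(n^{-1/2}\log n)$. Given the path up to time $n/2$, the second has probability $O(n^{1/3-1/2})$. The expected mass is thus $O(n^{-1/6}\log n)$.
\end{proof}

In particular, $e^{\zeta u-au^2/2}$ is a holomorphic function of $(a,\zeta)$ with values in $L^2(M)$, so $F_\xi$ has a holomorphic version.

\subsection{Proof of Theorem \ref{bands.thm}}

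Given $M$, the function $F_\xi(a,\cdot)$ is a Gaussian entire function with covariance
\[
\int e^{(\zeta+\bar\zeta')u}e^{-au^2}M(du).
\]
Its law is invariant under vertical translations. Its spectral measure $e^{-au^2}M$ has no atoms, so these translations act ergodically. By the Edelman--Kostlan formula, the zeros have intensity $\varrho(\re\zeta)$. Point 1 follows from the ergodic theorem; compare Feldheim \cite{Fe}.

If $\varrho$ is constant, then $e^{-au^2}M$ is a multiple of a Gaussian measure. Given $M^0$, this determines $Y_\infty$ up to a quadratic polynomial, and so determines $Y_\infty'''(0)$. But $Y'''_\infty(0)$ is a nondegenerate Gaussian variable independent of $M^0$. This proves Point 2.

For Point 3, we first note that almost surely
\begin{equation}\label{limsup}
\limsup_{j\to+\infty}\frac1j\log M([j,j+1])=0 .
\end{equation}
The upper bound follows from (\ref{growth}) and the Borel--Cantelli lemma. The lower bound holds because the sequence tends to zero in probability, by the stationarity and positivity of $M^0$. Now, $\varrho$ determines the Laplace transform of $e^{-au^2}M$ up to the exponential of an affine function. It therefore determines $e^{-au^2}M$ up to a constant factor and a translation. The candidates for $M$ are thus the measures $ce^{2adu}M_d$, where $M_d$ is the translate of $M$ by $d$. For such a candidate, the left-hand side of (\ref{limsup}) equals $2ad$. So (\ref{limsup}) and the condition $M([0,1])=1$ single out $M$. \qed

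\section{A dynamical perspective\label{dyn.sec}}

\begin{notation}
We set
\[
L=\exp\{(\log N)^{1/10}\},\qquad \ell=L^{40},\qquad T=\ell/N,\qquad\delta=N^{-1/4}.
\]
Constants $c$ and $C$ do not depend on $N$, which is always taken to be large. An event has \textbf{overwhelming probability} if its complement has probability $O(N^{-k})$ for every $k$.
\end{notation}

Note that $e^{-cL^2}$ is smaller than every negative power of $N$, while $\exp\{-(\log N)^{1/4}\}$ is smaller than every negative power of $L$.

\subsection{The matrix Brownian motion}

In model (D), we have $H^N=H_1$, where $H_s$ is a Hermitian Brownian motion started at $H_0=X_0^N$.

In model (W), we use the reverse heat flow of Erd\H os, P\'ech\'e, Ram\'irez, Schlein, and Yau \cite{EPRSY}. Let $\varphi_1$ be the probability density obtained by smoothly cutting off $\varphi$ at the scale $N^{c}$, with $c$ small, and normalizing. Put
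\[
\tilde\varphi=\varphi+\sum_{j=1}^{8}\frac{(-\delta/2)^j}{j!}\varphi_1^{(2j)} .
\]
Our assumptions give $0\le\tilde\varphi\le2\varphi$, and $\tilde\varphi$ has mass $1$, mean $0$, and variance $1-\delta$. By Taylor's formula, the convolution of $\tilde\varphi$ with a Gaussian of variance $\delta$ differs from $\varphi$ in $L^1$ by at most
\[
2\|\varphi-\varphi_1\|_1+C\delta^9\|\varphi_1^{(18)}\|_1=o(N^{-2}).
\]
After changing the law of $H^N$ by $o(1)$ in total variation, we may therefore again assume that $H^N=H_1$. Now $H_s$ is a Brownian motion on $[1-\delta,1]$, and each $H_s/\sqrt s$ is a Wigner matrix with uniformly subexponential entries.

In both cases, the ordered eigenvalues satisfy Dyson's equation \cite[Section 4.3]{AGZ},
\[
d\lambda_j=\frac{dB_j}{\sqrt N}+\frac1N\sum_{k\ne j}\frac{ds}{\lambda_j-\lambda_k},
\]
with independent standard Brownian motions $B_j$. Let $p_s$ be the characteristic polynomial of $H_s$, and let $\Lambda_s(z)=\sum_j\log(z-\lambda_j(s))$ on the upper half-plane $\C^+$. It\^o's formula gives
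\begin{equation}\label{ito}
d\Lambda_s(z)=-\frac1{\sqrt N}\sum_j\frac{dB_j}{z-\lambda_j}-\frac{\Lambda_s'(z)^2}{2N}\,ds .
\end{equation}

The deterministic counterpart of $\Lambda_s/N$ is
\[
g_s(z)=\int\log(z-\lambda)\,d(\mu_N\boxplus\mathsf{sc}_s)(\lambda),\qquad m_s=g_s' .
\]
We recall from \cite{Bi} that $\partial_sg_s=-m_s^2/2$ and that $m_s(z)=m_0(\omega)$, where $\omega$ is the unique solution in $\C^+$ of $z=\omega+sm_0(\omega)$. In particular, $m_s$ is constant along each \textbf{characteristic} $\omega_s=\omega+sm_0(\omega)$. If we set $h_s=\Lambda_s-Ng_s$, then (\ref{ito}) becomes
\begin{equation}\label{itoh}
d\,h_s(\omega_s)=-\frac1{\sqrt N}\sum_j\frac{dB_j}{\omega_s-\lambda_j}-\frac{h_s'(\omega_s)^2}{2N}\,ds .
\end{equation}

\begin{lemma}\label{free.lem}
We have $|m_1|\le1$ on $\C^+$, and $U_N(x)-x^2/4$ is concave on $\R$. For some $c_0>0$, the function $g_s(z)$ continues holomorphically from $\im z>0$ to the set $|s-1|,|z-E|<10c_0$. On this set it converges uniformly as $N\to\infty$, together with its derivatives, and $-\im m_s\ge c_0$.
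\end{lemma}

\begin{proof}
Taking imaginary parts in $z=\omega+m_0(\omega)$ gives $\int|\omega-\lambda|^{-2}d\mu_N(\lambda)<1$. Thus, $|m_0(\omega)|<1$ and $|m_0'(\omega)|<1$. It follows that $m_1'(z)=m_0'(\omega)/(1+m_0'(\omega))$ has real part less than $1/2$. So $\re g_1(x+i\eta)-x^2/4$ is concave in $x$, and we let $\eta\to0$.

Now replace $\mu_N$ by $\mu$ and take $s=1$. By \cite{Bi}, $\omega$ extends continuously to $z=E$, with a value $\omega_*$ satisfying $\im\omega_*=\pi\rho(E)>0$. At this point,
\[
\re(1+m_0'(\omega_*))\ge\int\left(\frac1{|\omega_*-\lambda|^2}-\re\frac1{(\omega_*-\lambda)^2}\right)d\mu(\lambda)>0 .
\]
The Cauchy transform of $\mu_N$ converges to that of $\mu$ uniformly near $\omega_*$. The remaining claims follow from the implicit function theorem.
\end{proof}

From now on we write $m_1(E)=\alpha-i\kappa$. Thus, $\alpha=U_N'(E)$ and $\kappa\to\pi\rho(E)$. We continue $U_N$ holomorphically from the real axis near $E$.

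\subsection{A local law}

We need the local law with errors that are powers of $L$. In model (D), we include the short proof by characteristics, following the method of Huang and Landon \cite{HL}.

\begin{lemma}\label{local.lem}
For each $s\in[1-\delta,1]$, the following hold with overwhelming probability, uniformly in $s$.
\begin{enumerate}
\item If $z=x+i\eta$ with $|x-E|\le3c_0$ and $L^4/N\le\eta\le c_0$, then
\[
|h_s(z)|+\eta|h_s'(z)|\le L^3 .
\]
\item If $|x-E|\le2c_0$ and $0\le\eta\le c_0$, then $\re h_s(x+i\eta)\le CL^4$ and
\[
\#\{j:\lambda_j(s)>x\}=\frac N\pi\im g_s(x)+O(L^5).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In model (W), we use the rigidity theorem of Erd\H os, Yau, and Yin \cite[Theorem 2.2]{EYY}. With overwhelming probability, the spectrum lies in $[-3,3]$ and the eigenvalue counting function differs from $N\mathsf{sc}_s((-\infty,x])$ by at most $L$ for all $x$. Point 1 follows by integration by parts.

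In model (D), fix $z=x+i\eta$ and a final time $s_1$, and let $\omega_s$ be the characteristic with $\omega_{s_1}=z$. Its imaginary part is $\eta_s=\eta+\vartheta(s_1-s)$, with $c_0\le\vartheta\le C$. The process $e_s=h_s'(\omega_s)$ starts at zero and, by (\ref{ito}), satisfies
\[
de_s=d\mathcal M_s-\frac1N\Lambda_s''(\omega_s)\,e_s\,ds,\qquad d\mathcal M_s=\frac1{\sqrt N}\sum_j\frac{dB_j}{(\omega_s-\lambda_j)^2}.
\]
Stop the process when $|e_s|=L^3/\eta_s$. Up to that time,
\[
\frac1N\sum_j\frac1{|\omega_s-\lambda_j|^2}=\frac{|\im\Lambda_s'(\omega_s)|}{N\eta_s}\le\theta_s:=\frac{\vartheta}{\eta_s}+\frac{L^3}{N\eta_s^2}.
\]
Since $N\eta\ge L^4$, we have $\theta_s\le C/\eta_s$ and $\exp\int_r^s\theta\le C\eta_r/\eta_s$. The stopped martingale $\mathcal M$ has quadratic variation at most $C/\eta_s^2$ at time $s$. We apply the exponential martingale inequality on each dyadic range of $\eta_s$. This gives $|\mathcal M_s|\le L/\eta_s$ up to the stopping time, with overwhelming probability. By Gronwall's inequality,
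\[
|e_s|\le\frac L{\eta_s}+C\int_0^s\frac L{\eta_r}\,\frac1{\eta_r}\,\frac{\eta_r}{\eta_s}\,dr\le\frac{CL^2}{\eta_s},
\]
so the process is never stopped. In (\ref{itoh}), the drift now integrates to $O(1)$ and the martingale has quadratic variation $O(\log N)$. Since $h_0=0$, we get $|h_{s_1}(z)|\le L^2$ with overwhelming probability. A union bound over a polynomially fine grid of $z$'s proves Point 1.

For Point 2, let $\eta_*=L^4/N$. The bound on $\re h_s$ holds because $|p_s(x+i\eta)|$ increases with $\eta$, while $Ng_s$ changes by $O(L^4)$ on $0\le\eta\le\eta_*$. Next, Point 1 gives $|\Lambda_s'(x+i\eta_*)|\le CN$ for $|x-E|\le 3c_0$. Intervals of length $\eta_*$ in this range therefore contain $O(L^4)$ eigenvalues. Thus,
\[
\big|\im\Lambda_s(x+i\eta_*)-\pi\#\{j:\lambda_j>x\}\big|\le\sum_j\min\left(\pi,\frac{\eta_*}{|x-\lambda_j|}\right)\le CL^5,
\]
and the counting estimate follows from Point 1.
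\end{proof}

\subsection{The Gaussian approximation}

For real $x$ near $E$, let $w_r(x)=x-rm_1(x)$. This is the position at time $1-r$ of the characteristic that ends at $x$. We use the window
\[
\mathcal J=[-L^3\sqrt N,L^3\sqrt N],
\]
and we associate to $b\in\mathcal J$ the points $x_b=E+b/N$ and $u=b/\sqrt N$. Given a constant $Z_N>0$, define $\sigma(b)>0$ by
\begin{equation}\label{sigma}
\sigma(b)^2=\frac{4\pi\kappa\ell}{Z_N^2}\exp\{2\re h_{1-T}(w_T(x_b))\}.
\end{equation}
Let $M_N$ be the push-forward of $1_{\mathcal J}(b)\sigma(b)^2db$ under $b\mapsto u$, and let
\[
\mathcal G=\big\{b\in\mathcal J:\sigma(b)\le\exp\{-(\log N)^{1/4}\}\big\}.
\]

\begin{proposition}\label{couple.prop}
After adjoining independent Brownian motions to the filtration, we can choose $Z_N$, measurable at time $1-T$, so that $|\log Z_N|\le CL^3$ with overwhelming probability and
\begin{equation}\label{AB}
e^{-|u|/2}M_N\to e^{-|u|/2}\widetilde M\ \text{ weakly},\qquad\int_{\mathcal J\setminus\mathcal G}e^{-|u|/2}\sigma(b)^2\,db\to0,
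\end{equation}
both in distribution.
\end{proposition}

The use of (\ref{itoh}) to study logarithms of characteristic polynomials is familiar from, for example, \cite{BF,BLZ}.

\begin{proof}
At $(s,x)=(1,E)$, we have $\partial_x\im g_s=-\kappa$ and $\partial_s\im g_s=\alpha\kappa$. Let $j_0$ be the integer part of $N(1-\im g_1(E)/\pi)$, and let $c_1>0$ be small. Point 2 of Lemma \ref{local.lem} gives
\begin{equation}\label{positions}
\lambda_{j_0+j}(1-r)=E-r\alpha+\frac{\pi j}{N\kappa}+O\left(\frac{L^5}N+\frac{j^2}{N^2}+r^2\right),\qquad|j|\le c_1N .
\end{equation}
Let $I_j=\frac{\pi}{N\kappa}[j,j+1)$. Using extra Brownian motions, we construct a real space-time white noise $\mathcal W$ such that
\[
dB_{j_0+j}=-\sqrt{N\kappa/\pi}\;\mathcal W(I_j\times ds),\qquad|j|\le c_1N .
\]

Fix $x=E+u/\sqrt N$ with $|u|\le L^3$, and integrate (\ref{itoh}) along $w_r(x)$ over $s=1-r$, $T\le r\le\delta$. All integrands are bounded by a fixed power of $N$. By Fubini's theorem and Markov's inequality, the times at which Lemma \ref{local.lem} fails contribute at most $N^{-10}$ to the drift and to the quadratic variation, with overwhelming probability. The drift is then $O(L^6/\ell)$.

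We compare the martingale with
\begin{equation}\label{gauss}
\sqrt{\frac\kappa\pi}\int_{1-\delta}^{1-T}\!\!\int_\R\frac{\mathcal W(dv\,ds)}{\mathsf d},\qquad \mathsf d=x-E-v+i\kappa r .
\end{equation}
Suppose that $v\in I_j$ and $|j|\le c_1N$. Since $(x-E)^2\le L^6/N$, formula (\ref{positions}) gives
\[
w_r(x)-\lambda_{j_0+j}=\mathsf d+O(L^6/N+|\mathsf d|^2).
\]
The error is at most $|\mathsf d|/2$ if $c_1$ is small. So the reciprocals differ by $O(1+L^6/(N|\mathsf d|^2))$. The remaining eigenvalues stay at distance at least $c$ from $w_r(x)$, and the remaining $v$'s have $|\mathsf d|\geq c$. The difference of the two martingales therefore has quadratic variation at most
\[
C\int_T^\delta\left(1+\frac{L^{12}}{N^2r^3}\right)dr\le C\left(\delta+\frac{L^{12}}{\ell^2}\right)\le L^{-60}.
\]
Hence this difference is $O(L^{-1})$ with overwhelming probability.

By residues,
\[
\int_\R\re\frac1{x-v+i\eta}\,\re\frac1{x'-v+i\eta}\,dv=\frac{2\pi\eta}{(x-x')^2+4\eta^2}.
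\]
Comparing with (\ref{Ycov}), we see that the real part of (\ref{gauss}) is $Y_{\varepsilon,R}(u)/\sqrt2$. Here time $1-r$ corresponds to the scale $2\kappa r\sqrt N$, so that
\[
\varepsilon=2\kappa\ell/\sqrt N,\qquad R=2\kappa N^{1/4}.
\]
Finally, Point 1 of Lemma \ref{local.lem} shows that the initial value $h_{1-\delta}(w_\delta(x))$ is within $CL^6N^{-1/4}$ of $h_{1-\delta}(w_\delta(E))$. We conclude that
\[
2\re h_{1-T}(w_T(x))=2\re h_{1-\delta}(w_\delta(E))+\sqrt2\,Y_{\varepsilon,R}(u)+O(L^{-1}).
\]
With overwhelming probability this holds for all $|u|\le L^3$ at once. Indeed, we may use a polynomially fine grid, since both fields have polynomially bounded derivatives with overwhelming probability.

We now put $n=\log(1/\varepsilon)$ and choose
\[
Z_N^2=\frac{4\pi\kappa\ell\sqrt N}{\varepsilon\sqrt n}\exp\big\{2\re h_{1-\delta}(w_\delta(E))+\sqrt2\,Y_{1,R}(0)\big\}.
\]
This satisfies the claimed bound. On $|u|\le L^3$, the density of $M_N$ is $1+O(L^{-1})$ times that of $M_{\varepsilon,R}$, so Lemma \ref{chaos.lem} gives the first part of (\ref{AB}). Since $N^{-1/2}\le\varepsilon$, outside the set in Point 2 of that lemma we have
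\[
\sigma(b)^2\le2\sqrt n\,e^{-\sqrt2\,n^{1/3}}e^{\sqrt2(Y_{1,R}(u)-Y_{1,R}(0))}.
\]
The supremum of the last factor over a bounded set of $u$'s is tight, and $n\sim\frac12\log N$. Together with the tightness of $e^{-|u|/2}M_N$, this gives the second part.
\end{proof}

\section{A deformation result for higher moments\label{mom.sec}}

By Skorokhod's representation theorem, we may couple the histories up to time $1-T$, for different $N$, so that (\ref{AB}) holds almost surely. By the Borel--Cantelli lemma, Lemma \ref{local.lem} holds at time $1-T$ for all large $N$. In this section, we fix such a sequence of histories. Thus, $\sigma$, $Z_N$, and $\widetilde M$ are deterministic, and constants may depend on the sequence. We write $\E'$ for expectation over the last increment $H_1-H_{1-T}$.

Define
\[
\psi(y)=Z_N^{-1}\,p_1(E+y/N)\,e^{-NU_N(E+y/N)}.
\]
For a $C^1$ function $f$ and fixed $|\xi|<\pi\rho(E)$, put
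\[
\mathcal I_\xi(f)=\int_{\mathcal J}f(y/\sqrt N)e^{i\xi y}\psi(y)\,dy,\qquad\|f\|=\sup_{|u|\le L^3}e^{|u|}\big(|f(u)|+|f'(u)|\big).
\]

\begin{proposition}\label{clt.prop}
Under the conditional law, the following hold.
\begin{enumerate}
\item We have $\E'|\mathcal I_\xi(f)|^2\le C\|f\|^2$, uniformly in $N$ and $f$.
\item For finitely many fixed $\xi$ and $f$ with $\sup_N\|f\|<\infty$, the variables $\mathcal I_\xi(f)$ converge jointly to centered Gaussians. Their covariance is (\ref{Wcov}), with $\widetilde M$ in place of $M$.
\item For each bounded interval $I$, we have $\frac\pi\kappa\int_{\sqrt NI}\psi(y)^2dy\to\widetilde M(I)$ in probability.
\end{enumerate}
\end{proposition}

The proof uses three lemmas. The first expresses the moments of $\psi$ in terms of a single backward heat flow, the second evaluates that flow, and the third combines the two.

\subsection{The heat flow identity}

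We work in the variable $y=N(x-E)$. Let
\[
P(y)=\exp\left\{-\frac\ell2\frac{d^2}{dy^2}\right\}p_{1-T}(E+y/N).
\]
The following identity is a form of the classical formulas for products of characteristic polynomials \cite{BH}. It plays the role here that the deformation theorem for the second moment plays in \cite{HH}.

\begin{lemma}\label{id.lem}
For distinct complex numbers $y_1,\dots,y_k$,
\begin{equation}\label{id}
\E'\prod_{j=1}^kp_1(E+y_j/N)=\prod_{j<l}\left(1-\ell\,\frac{\partial_j-\partial_l}{y_j-y_l}\right)\prod_{j=1}^kP(y_j).
\end{equation}
Here $\partial_j$ differentiates only the factor $P(y_j)$, and not the denominators.
\end{lemma}

\begin{proof}
By (\ref{ito}), the drift of $p_s(x)$ is $-p_s''(x)/(2N)$. The covariation of $p_s(x)$ and $p_s(x')$ has rate
\[
\frac1N\sum_j\frac{p_s(x)p_s(x')}{(x-\lambda_j)(x'-\lambda_j)}=-\frac1N\,\frac{p_s'(x)p_s(x')-p_s(x)p_s'(x')}{x-x'}.
\]
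The Vandermonde polynomial $V(x)=\prod_{j<l}(x_j-x_l)$ is harmonic. So the drift of $V(x)\prod_j p_s(x_j)$ is $-\frac1{2N}$ times its Laplacian in $x_1,\dots,x_k$. The coefficients of these polynomials have moments of all orders, and we may take expectations. In the $y$ variables, this gives
\[
V(y)\,\E'\prod_jp_1(E+y_j/N)=e^{-\ell\Delta/2}\Big[V(y)\prod_jp_{1-T}(E+y_j/N)\Big].
\]
The Leibniz rule, together with $\Delta V=0$, shows that for any polynomial $Q$,
\[
e^{-\ell\Delta/2}[VQ](y)=V(y-\ell\nabla_{y'})\,(e^{-\ell\Delta/2}Q)(y')\big|_{y'=y}.
\]
Dividing by $V(y)$ gives (\ref{id}).
\end{proof}

\subsection{The backward heat flow}

Put
\[
\Psi_n(y)=Z_N^{-1}P^{(n)}(y)e^{-NU_N(E+y/N)},\qquad\Psi=\Psi_0 .
\]

\begin{lemma}\label{saddle.lem}
For each $b\in\mathcal J$, there are a number $A$ with $4\pi\kappa\ell|A|^2=\sigma(b)^2$ and a holomorphic function $\Psi^+$ on the disk $|y-b|\le L^3$ such that
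\[
\Psi(y)=\Psi^+(y)+\overline{\Psi^+(\bar y)},\qquad\Psi^+(y)=Ae^{-i\kappa(y-b)}\big(1+O(L^{-14})\big).
\]
Furthermore, $|(\log\sigma)'|\le CL^3/\ell$ on $\mathcal J$. The bounds are uniform in $b$.
\end{lemma}

\begin{proof}
Write $h=h_{1-T}$, $m=m_1(x_b)$, $w_*=x_b-Tm$, and $x=E+y/N$. The backward heat flow is a Gaussian integral over any vertical line. We use the line through $w_*$:
\[
P(y)=\frac1{\sqrt{2\pi\ell}}\int_\R p_{1-T}(w)\,e^{N(w-x)^2/(2T)}\,dv,\qquad w=w_*+\frac{iv}N .
\]
Let $P^+(y)$ be the part of the integral with $\im w>0$. The other part is $\overline{P^+(\bar y)}$.

Along the characteristic, we have $g_{1-T}(w_*)=g_1(x_b)-Tm^2/2$ and $g_{1-T}'(w_*)=m$. The second derivative of $g_{1-T}$ is bounded on the whole upper half of our line. With $y'=y-b$, Taylor's formula therefore gives
\begin{multline*}
P^+(y)=e^{Ng_1(x_b)+my'+h(w_*)}\\
\times\frac1{\sqrt{2\pi\ell}}\int_{\im w>0}\exp\left\{-\frac{(v+iy')^2}{2\ell}+O\Big(\frac{v^2}N\Big)+h(w)-h(w_*)\right\}dv .
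\end{multline*}
If $|v|\le L^3\sqrt\ell$, then $\im w\ge cT$, and Lemma \ref{local.lem} gives $|h(w)-h(w_*)|\le CL^3|v|/\ell$. In this range, the exponent is $-v^2/(2\ell)+O(L^{-14})$.

On the rest of the half-line, we have $\re h(w)\le CL^4+Cv^2/N$. For $\im w\le c_0$ this is Lemma \ref{local.lem}, and for $\im w\ge c_0$ it follows from $|h'|\le2N/c_0$. The integrand there is at most $\exp\{-v^2/(4\ell)+CL^4\}$, and it contributes $O(e^{-cL^6})$. The second line of the display is thus $1+O(L^{-14})$.

We now divide by $Z_Ne^{NU_N(x)}$. We have
\[
NU_N(x)=N\re g_1(x_b)+y'\re m+O(L^6/N),\qquad\im m=-\kappa+O(L^3/\sqrt N).
\]
This gives the result with $A=Z_N^{-1}\exp\{iN\im g_1(x_b)+h(w_*)\}$. The bound on $(\log\sigma)'$ follows from (\ref{sigma}) and Lemma \ref{local.lem}.
\end{proof}

We record two consequences. First, $\Psi_n=(\partial_y+U_N'(E+y/N))^n\Psi$. By Cauchy's estimates, on $|y-b|\le L^3-1$ we have a holomorphic decomposition
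\begin{equation}\label{split}
\Psi_n=\Psi_n^++\Psi_n^-,\qquad|\Psi_n^\pm(y)|\le C_n\,\sigma(b)\,e^{\pm\kappa\im y}.
\end{equation}

Second, the case $k=2$ of (\ref{id}) reads
\[
\E'\psi(y)\psi(y')=\Psi(y)\Psi(y')-\ell\,\frac{\Psi_1(y)\Psi(y')-\Psi(y)\Psi_1(y')}{y-y'}.
\]
Within distance $1$ of the real axis, Lemma \ref{saddle.lem} says that $\Psi(y)=2|A|\cos(\kappa y+\text{const})+O(|A|L^{-14})$. Cauchy's estimates control the divided differences of the error. The term $U_N'\Psi$ in $\Psi_1$ contributes only $O(|A|^2\ell/N)$. Hence, for real $y$ and $y'$ within $6L^2$ of $b$,
\begin{equation}\label{sine}
\E'\psi(y)\psi(y')=\sigma(b)^2\left(\frac{\sin\kappa(y-y')}{\pi(y-y')}+O(L^{-14})\right).
\end{equation}
The Fourier transform of the sine kernel is constant on $(-\kappa,\kappa)$. This is the reason that the limiting noise is white.

\subsection{Moments of wave packets}

Let $\gamma$ be the centered Gaussian density of variance $L^2$, multiplied by the indicator function of $[-L^2,L^2]$. For $b\in\mathcal J$, define
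\[
\Theta_\xi(b)=\int_\R\psi(y)e^{i\xi y}\gamma(y-b)\,dy .
\]

\begin{lemma}\label{packet.lem}
Fix $k$ and $\xi_1,\dots,\xi_k\in(-\pi\rho(E),\pi\rho(E))$. For $b_1,\dots,b_k\in\mathcal J$, write $\Theta_j=\Theta_{\xi_j}(b_j)$ and $\Sigma=\prod_j\sigma(b_j)$.
\begin{enumerate}
\item We always have $|\E'\prod_j\Theta_j|\le C\ell^{k^2}\Sigma$.
\item If some $b_j$ is at distance at least $4L^2$ from all the others, then $|\E'\prod_j\Theta_j|\le e^{-cL^2}\Sigma$.
\item Suppose that the indices are divided into pairs, and that points from different pairs are at distance at least $D\ge4L^2$. Then
\[
\Big|\E'\prod_j\Theta_j-\prod_{\text{pairs }\{j,l\}}\E'\Theta_j\Theta_l\Big|\le C\ell^{k^2}D^{-1}\Sigma .
\]
\end{enumerate}
Points 1 and 3 also hold with $\psi(b_j)$ in place of $\Theta_j$.
\end{lemma}

\begin{proof}
The function $K(y)=\E'\prod_j\psi(y_j)$ is holomorphic. By (\ref{id}), it is a sum of a bounded number of terms. Each term is a product $\pm\prod_j\Psi_{n_j}(y_j)$ times at most $k^2/2$ factors of the form $\ell/(y_j-y_l)$.

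To avoid the apparent poles, we use the maximum principle. Given real $y_j$ with $|y_j-b_j|\le L^2$, consider the points $y_j+jt$, $t\in\C$. Two of them coincide for at most $k^2/2$ values of $t$. There is thus a circle $|t|=r\le k^2+1$ on which all their mutual distances are at least $1$. On this circle, (\ref{split}) gives $|K|\le C\ell^{k^2}\Sigma$, and so the same bound holds at $t=0$. This proves Point 1.

For Point 3, we apply the same argument to $K$ minus the product of the two-point functions. Every term of this difference contains a factor $\ell/(y_j-y_l)$ with $j$ and $l$ in different pairs.

For Point 2, suppose that $b_1$ is the isolated point. The integral
\[
\int K(y)e^{i\xi_1y_1}\gamma(y_1-b_1)\,dy_1
\]
is holomorphic in $y_2,\dots,y_k$. As above, we may move these variables by $O(1)$ so that their mutual distances are at least $1$. They remain at distance at least $L^2$ from the square $|\re y_1-b_1|,|\im y_1|\le L^2$, so no term has a pole in that square. Split $\Psi_{n_1}$ as in (\ref{split}), and fix $0<\theta<1/2$ with $2\theta<\kappa-|\xi_1|$ for large $N$.

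In the terms containing $\Psi_{n_1}^\pm$, we replace the interval of integration by the other three sides of a rectangle of height $\theta L^2$, on which $y_1=b_1+x\mp iv$ with $v\geq0$. The factor $e^{\pm\kappa\im y_1}|e^{i\xi_1y_1}e^{-(y_1-b_1)^2/(2L^2)}|$ is then at most
\[
\exp\left\{-2\theta v+\frac{v^2-x^2}{2L^2}\right\}.
\]
This is at most $e^{-cL^2}$ on the side $v=\theta L^2$ and on the two sides $x=\pm L^2$. Powers of $\ell$ are absorbed by decreasing $c$.
\end{proof}

\subsection{Proof of Proposition \ref{clt.prop}}

For bounded measurable $\phi$ supported in $\mathcal J$, let
\[
S_\xi(\phi)=\int\phi(b)\Theta_\xi(b)\,db=\int(\phi*\gamma)(y)e^{i\xi y}\psi(y)\,dy .
\]
Note that $\overline{S_\xi(\phi)}=S_{-\xi}(\bar\phi)$. Note also that $\int_{\mathcal J} e^{-|u|/2}\sigma^2\,db$ is bounded, by (\ref{AB}).

\textbf{Step 1: Covariances.} Write the sine kernel in (\ref{sine}) as $\frac1{2\pi}\int_{-\kappa}^\kappa e^{i\theta(y-y')}d\theta$. Up to $O(e^{-cL^2})$, the Fourier transform of $\gamma$ is $e^{-L^2\theta^2/2}$. For $|b-b'|\le4L^2$, we obtain
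\[
\E'\Theta_\xi(b)\Theta_{\xi'}(b')=\sigma(b)^2\big(1_{\xi+\xi'=0}\,\gamma_2(b-b')+O(L^{-14})\big),
\]
where $\gamma_2$ is the Gaussian density of variance $2L^2$. In this range $\sigma(b)\le2\sigma(b')$. For more distant pairs, we use Point 2 of Lemma \ref{packet.lem}. The Cauchy--Schwarz inequality then gives
\begin{multline}\label{Scov}
\E'S_\xi(\phi)S_{\xi'}(\tilde\phi)=1_{\xi+\xi'=0}\iint_{|b-b'|\le4L^2}\sigma(b)^2\phi(b)\tilde\phi(b')\gamma_2(b-b')\,db\,db'\\
+O(L^{-12})\,\|\phi\sigma\|_2\|\tilde\phi\sigma\|_2 .
\end{multline}
In particular,
\begin{equation}\label{SL2}
\E'|S_\xi(\phi)|^2\le C\|\phi\sigma\|_2^2 .
\end{equation}

\textbf{Step 2: Smoothing and truncation.} Let $\phi(b)=f(b/\sqrt N)1_{\mathcal J}(b)$. With $u=y/\sqrt N$, we have
\[
|\phi*\gamma-\phi|(y)\le C\|f\|LN^{-1/2}e^{-|u|/2}.
\]
(Near the endpoints of $\mathcal J$, both terms are $O(\|f\|e^{-L^3})$.) The left-hand side vanishes outside the $L^2$-neighborhood of $\mathcal J$. On that neighborhood, $\int e^{-|u|/2}\E'\psi^2\,dy\le C$ by (\ref{sine}), while $\int e^{-|u|/2}dy\le4\sqrt N$. Thus, by Cauchy--Schwarz,
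\[
\E'|\mathcal I_\xi(f)-S_\xi(\phi)|^2\le C\|f\|^2L^2N^{-1/2}.
\]
Together with (\ref{SL2}), this proves Point 1.

By (\ref{SL2}) and (\ref{AB}), we may further replace $S_\xi(\phi)$ by $S_\xi(\phi1_{\mathcal G})$, with an error tending to zero in mean square. By (\ref{Scov}) and (\ref{AB}), the covariances converge to $1_{\xi+\xi'=0}\int f\tilde f\,d\widetilde M$. For Point 2, it remains to show that the variables $S_j=S_{\xi_j}(\phi_j1_{\mathcal G})$ satisfy Wick's formula:
\begin{equation}\label{wick}
\E'\prod_{j=1}^kS_j=\sum_{\text{pairings}}\ \prod_{\text{pairs }\{j,l\}}\E'S_jS_l+o(1).
\end{equation}

\textbf{Step 3: Wick's formula.} Put $\beta(b)=\sigma(b)e^{-|u|}1_{\mathcal G}(b)$ and $D=\ell^{2k^2}$. Then $\|\beta\|_2\le C$, and $\|\beta\|_\infty$ is smaller than every negative power of $L$. The left-hand side of (\ref{wick}) is an integral over $(b_1,\dots,b_k)$. Join two indices when the corresponding points are at distance less than $D$, and consider the components of the resulting graph. We divide the integral into three parts.

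(a) \textit{Some point is at distance at least $4L^2$ from all the others.} By Point 2 of Lemma \ref{packet.lem}, this part is at most $Ce^{-cL^2}\|\beta\|_1^k=o(1)$.

(b) \textit{Case (a) does not occur, and some component has at least three points.} Every component then has $n\ge2$ points. By the inequality of arithmetic and geometric means, the integral of $\prod\beta(b_j)$ over one component is at most $(2kD)^{n-1}\|\beta\|_n^n$. By Point 1 of the lemma, this part is at most $C\ell^{k^2}D^k\|\beta\|_\infty=o(1)$.

(c) \textit{All components are pairs, each of diameter less than $4L^2$.} By Point 3 of the lemma, we may replace the expectation by the product over the pairs. The total error is at most $C\ell^{k^2}D^{-1}L^k\|\beta\|_2^k=o(1)$.

For each pairing, we finally extend the integral of the product in (c) to all configurations. In an added configuration, either one of the pairs has diameter at least $4L^2$, or all pairs are close and some component has at least four points. The estimates in (a) and (b) show that these contribute $o(1)$. This proves (\ref{wick}), and Point 2 follows by the method of moments.

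\textbf{Step 4: The square of $\psi$.} By (\ref{sine}), we have $\E'\psi(y)^2=(\kappa/\pi+o(1))\sigma(y)^2$. So the expectation in Point 3 converges to $\widetilde M(I)$, and the part outside $\mathcal G$ tends to zero in mean. For the part inside $\mathcal G$, we apply Points 1 and 3 of Lemma \ref{packet.lem} to $\psi(y)^2\psi(y')^2$, with $D=\ell^{32}$. The variance is at most
\[
C\ell^{16}\Big(D\sup_{\mathcal G}\sigma^2+D^{-1}\Big)=o(1).
\]
This proves Point 3. \qed

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{noise.thm}]
Let
\[
\Gamma_N=\frac\pi\kappa\int_0^{\sqrt N}\psi(y)^2\,dy .
\]
For a bounded interval $I$, for $f\in C_c^1(\R)$, and for large $N$, the definitions give
\begin{gather*}
\int_I\psi_N^2\,du=\frac1{\Gamma_N}\,\frac\pi\kappa\int_{\sqrt NI}\psi^2\,dy,\\
\sqrt{\frac\kappa\pi}\,N^{1/4}\int f(u)e^{i\sqrt N\xi u}\psi_N(u)\,du=\frac{\mathcal I_\xi(f)}{\sqrt{\Gamma_N}}.
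\end{gather*}
By Proposition \ref{clt.prop}, $\Gamma_N\to\widetilde M([0,1])>0$ in conditional probability. The same proposition then gives the claimed limits under the conditional law, for almost every sequence of histories. We average over the histories using dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main.thm}]
Substitute $x=E+u/\sqrt N$ and $z=z_\xi^N(\tau)+\tau\zeta/\sqrt N$ in (\ref{kernel}). By (\ref{lines}),
\[
-\frac{N(z-x)^2}{2\tau}=-\frac{N(z-E)^2}{2\tau}+\sqrt N(i\xi-\alpha)u+\zeta u-\frac{u^2}{2\tau}.
\]
Therefore,
\begin{equation}\label{reduce}
\frac{\sqrt{2\pi N\tau}}{Z_Ne^{NU_N(E)}}\,e^{N(z-E)^2/(2\tau)}q^N_\tau(z)=\int_\R f_N(y/\sqrt N)e^{i\xi y}\psi(y)\,dy,
\end{equation}
where
\begin{gather*}
f_N(u)=\exp\left\{\zeta u-\frac{u^2}{2\tau}+r_N(u)\right\},\\
r_N(u)=N\big(U_N(E+u/\sqrt N)-U_N(E)\big)-\sqrt N\alpha u .
\end{gather*}
Let $(\tau,\zeta)$ range over a compact set. The concavity in Lemma \ref{free.lem} gives $r_N(u)\le u^2/4$ on all of $\R$. Since $\re(1/\tau)>1/2$, it follows that $|f_N(u)|\le Ce^{-cu^2}$.

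We first discard the part of (\ref{reduce}) outside $\mathcal J$. For $|x-E|\le c_0$, Lemma \ref{local.lem} gives $|p_1(x)|e^{-NU_N(x)}\le e^{CL^4}$. On the whole line, we claim that $|p_1(x)|e^{-NU_N(x)}\le e^{o(N)}$ uniformly, in probability. Indeed, the spectrum of $H_1$ is bounded with probability tending to one, and its empirical distribution converges to $\mu\boxplus\mathsf{sc}_1$. So for each fixed $\eta>0$, uniformly in $x$,
\[
\frac1N\log|p_1(x)|\le\frac1N\log|p_1(x+i\eta)|=\re g_1(x+i\eta)+o(1)\le U_N(x)+\eta+o(1),
\]
where the last step uses $|m_1|\le1$. Since $|\log Z_N|\le CL^3$, the discarded part is at most
\[
e^{CL^4-cL^6}+e^{o(N)-cN},
\]
which tends to zero in probability.

What remains is $\mathcal I_\xi(f_N)$, a holomorphic function of $(\tau,\zeta)$. We have $r_N(u)\to U''(E)u^2/2$ locally in $C^1$, and $|r_N'(u)|\le C|u|$ for $|u|\le L^3$. Hence $\|f_N\|$ is bounded and $\|f_N-f\|\to0$, where $f(u)=e^{\zeta u-a(\tau)u^2/2}$.

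We now apply Proposition \ref{clt.prop} under the conditional law. Point 1 and the mean value inequality show that the functions $\mathcal I_\xi(f_N)$ are tight for locally uniform convergence. Points 1, 2, and 3 show that the finite-dimensional distributions of $\mathcal I_\xi(f_N)/\sqrt{\Gamma_N}$ converge to those of $F_\xi(a(\tau),\zeta)$. Averaging over the histories proves Point 1 of the theorem. Point 2 follows from Hurwitz's theorem, since $F_\xi(a(\tau),\cdot)$ is almost surely not identically zero.

Finally, consider finitely many distinct values of $E$. In the proof of Proposition \ref{couple.prop}, take $c_1$ so small that the corresponding sets of indices $\{j_0+j:|j|\le c_1N\}$ are disjoint. The noises $\mathcal W$ can then be chosen independent, so the limiting measures $\widetilde M$ are independent. In Section \ref{mom.sec}, let $b$ range over the union of the windows, using in each window its own $\kappa$ and $Z_N$. Lemma \ref{id.lem} holds for arbitrary points, and Lemma \ref{saddle.lem} is used separately near each $b_j$. So Lemma \ref{packet.lem} and (\ref{wick}) hold with the same proofs. Covariances between different windows tend to zero by Point 2 of Lemma \ref{packet.lem}. The limiting white noises in different windows are therefore conditionally independent given the measures, which proves Point 3.
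\end{proof}

\end{document}
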